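\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bs}{\beta^\star}
\newcommand{\bt}{\tilde\beta}

\title{Sharp oracle inequalities for stationary points\\ when the risk is not convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized M-estimators with a nonconvex loss are computed by methods that stop at stationary points. Elsener and van de Geer proved that these points satisfy oracle inequalities with leading constant one if the population risk is uniformly convex on the parameter set. For a nonconvex risk, this confines the search to a small ball around the unknown target. We replace convexity by a condition on level sets. For power margins, this condition is necessary and sufficient for the sharp inequality to hold in every affine coordinate system. We verify it far outside the region of convexity. In sparse PCA, we cover all stationary points whose squared norm exceeds the second eigenvalue. In regression with Tukey's or Welsch's loss, we cover all stationary points in a ball of arbitrary fixed radius, with remainder of order $s\log(ep/s)/n$. This last result holds for symmetric strongly log-concave data, tolerates outliers, needs no linear model, and rests on a quantitative form of Busemann's theorem.
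\end{abstract}

\noindent\textbf{Keywords:} Busemann's theorem, quasiconvexity, sharp oracle inequality, sparse PCA, sparse robust regression, stationary points.

\section{Introduction}

\subsection{Background and Motivation}

A loss function that ignores gross outliers cannot be convex, and neither can one that treats a principal component and its negative alike. In such problems, taking expectations does not restore convexity. A theory for the output of a descent method therefore has to deal with a nonconvex population risk as well as a nonconvex sample criterion.

Let $R_n$ be an empirical risk and $R$ its expectation, up to an additive constant. Both are differentiable on a neighborhood of a convex set $\C\subseteq\RR^p$, and dots denote derivatives. For a convex penalty $\Omega:\RR^p\to\RR$ and $\lambda>0$, consider the problem
\begin{equation}\label{eq:problem}
\text{minimize } R_n(\beta)+\lambda\Omega(\beta)\text{ over }\beta\in\C .
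\end{equation}
A point $\bt\in\C$ is \emph{stationary} if some $\tilde z\in\partial\Omega(\bt)$ satisfies $(\dot R_n(\bt)+\lambda\tilde z)^T(\beta-\bt)\ge0$ for all $\beta\in\C$. By convexity of $\Omega$, it then obeys the two point inequality
\begin{equation}\label{eq:twopoint}
\dot R_n(\bt)^T(\bt-\beta)\le\lambda\Omega(\beta)-\lambda\Omega(\bt),\qquad\beta\in\C .
\end{equation}

The minimizer $\beta^0$ of $R$ need not be sparse. One therefore compares $\bt$ with a nonrandom sparse vector $\bs\in\C$, the oracle. An inequality
\[
R(\bt)\le R(\bs)+\text{estimation error}
\]
is called \emph{sharp}, because the approximation error $R(\bs)-R(\beta^0)$ enters it with constant one. Elsener and van de Geer \cite[Theorem 2.1]{EvdG} obtained such an inequality for all stationary points under the two point margin condition
\begin{equation}\label{eq:old}
R(\beta_1)-R(\beta_2)-\dot R(\beta_2)^T(\beta_1-\beta_2)\ge G(\tau(\beta_1-\beta_2)),\qquad\beta_1,\beta_2\in\C,
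\end{equation}
where $G\ge0$ is a margin function and $\tau$ a semi-norm. This condition forces $R$ to be convex on $\C$. In each of their examples with a nonconvex risk, $\C$ is accordingly contained in a small ball centered at $\beta^0$. The statistician must know in advance roughly where $\beta^0$ is. Large approximation errors, for which sharpness matters most, are also excluded.

We determine what is needed in place of \eqref{eq:old}. Theorem \ref{thm:main} proves the sharp inequality under a level set margin condition and contains the theorem of \cite{EvdG} as a special case. Theorem \ref{thm:nec} shows that, for power margins and up to constants, no affine invariant condition on the risk can be weaker. We then remove the ball around $\beta^0$ from the estimators for sparse PCA, robust regression and binary classification.

\subsection{Related literature}

Loh and Wainwright \cite{LW} bound the estimation error of all stationary points under restricted strong convexity. Loh \cite{Loh} gives a local version for robust regression, and Jankov\'a and van de Geer \cite{JvdG} treat sparse PCA in a neighborhood of the target.

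Mei, Bai and Montanari \cite{MBM} work on a large ball centered at the origin. They use the one point condition $\dot R(\beta)^T(\beta-\beta^0)\gtrsim\|\beta-\beta^0\|_2^2$ to obtain rates for a sparse $\beta^0$. Contaminated data are studied in \cite{ZMSX}, and global minimizers in \cite{BP}. These results bound the distance to the target and do not give leading constant one. Proposition \ref{prop:counter} shows that the one point condition cannot give it. Our Lemma \ref{lem:near} and its verification build on the description of the risk in \cite{MBM}.

Our condition has relatives in optimization. At $\bs=\beta^0$ and with a quadratic margin, it is strong quasar-convexity \cite{HSS}. Imposed at every $\bs$, it implies the first order characterization of strong quasiconvexity; see \cite{LMV}. Lemma \ref{lem:flat} quantifies a classical second order test for generalized convexity \cite{ADSZ}. The proof of Theorem \ref{thm:nec} uses the familiar passage from a Polyak--{\L}ojasiewicz inequality to a growth bound \cite{KNS}. The proof of Theorem \ref{thm:main} follows the scheme of \cite[Chapter 7]{vdG} and \cite{EvdG}. The main new work lies in the converse and in verifying the condition.

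For robust regression we use Ball's functional form \cite{Ball} of Busemann's theorem \cite{Bus}; see also \cite{KYZ}. Related geometry shows that linear chance constraints are convex under symmetric log-concave laws \cite{LLS}. We are not aware of an earlier use of it for redescending M-estimators. For the SLOPE penalty \cite{Bog}, the rate $s\log(ep/s)/n$ is established for least squares in \cite{BLT} and for convex Lipschitz losses in \cite{CLL}. Our treatment of this penalty follows \cite{BLT}.

\subsection{Organization of the paper}

Section \ref{s:main} contains the deterministic theorem and its converse. Section \ref{s:app} treats sparse PCA (Subsection \ref{ss:pca}), robust regression (Subsection \ref{ss:rob}) and classification (Subsection \ref{ss:class}). Section \ref{s:disc} discusses the scope of the results. The proofs are in the appendices.

\section{Sharp oracle inequality}\label{s:main}

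Nothing in this section is random. Throughout, $\tau$ is a semi-norm, $G:[0,\infty)\to[0,\infty)$ satisfies $G(0)=0$, and $H(v)=\sup_{u\ge0}\{uv-G(u)\}$.

\subsection{Conditions on the risk}

\begin{condition}[Level set margin condition]\label{cond:level}
Let $\theta>0$. The condition holds at $\bs\in\C$ on a set $\mathcal A\subseteq\C$ if
\begin{equation}\label{eq:margin}
\dot R(\beta)^T(\beta-\bs)\ge\theta\,\big(R(\beta)-R(\bs)\big)+G(\tau(\beta-\bs))
\end{equation}
for every $\beta\in\mathcal A$ with $R(\beta)\ge R(\bs)$.
\end{condition}

Condition \eqref{eq:old} is inequality \eqref{eq:margin} with $\theta=1$ for all pairs of points. Unlike \eqref{eq:old}, Condition \ref{cond:level} is preserved, up to constants, when $R$ is composed with a function whose derivative lies between two positive numbers. The next lemma shows that curvature is needed only in directions in which the risk is nearly flat.

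\begin{lemma}\label{lem:flat}
Let $\tau$ be a norm, let $\C$ have $\tau$-diameter at most $d$, where $d\ge1$, and let $R$ be twice continuously differentiable. Suppose that $0<\zeta\le\kappa$ and that, for all $\beta\in\C$ and all $h$ with $\tau(h)=1$,
\begin{equation}\label{eq:flat}
|h^T\ddot R(\beta)h|\le\kappa,\qquad \max\{|\dot R(\beta)^Th|,\ h^T\ddot R(\beta)h\}\ge\zeta .
\end{equation}
Put $c=(\zeta/d)^{3/2}/(2\sqrt\kappa)$. Then Condition \ref{cond:level} holds on $\C$ at every $\bs\in\C$, with $\theta=c/(2c+\kappa)$ and $G(u)=cu^2/2$.
\end{lemma}

Less is needed for oracles within a fixed distance of the target.

\begin{lemma}\label{lem:near}
Let $\tau(h)^2=h^T\Sigma h$ with $\Sigma$ positive definite. Let $R$ be twice continuously differentiable on $\RR^p$, with $-\kappa\Sigma\preceq\ddot R\preceq\kappa\Sigma$ and $\dot R(\beta^0)=0$. Suppose that, for some $m,\bar r>0$,
\[
\dot R(\beta)^T(\beta-\beta^0)\ge m\,\tau(\beta-\beta^0)^2\ \text{ on }\C,\qquad
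\ddot R(\beta)\succeq m\Sigma\ \text{ if }\tau(\beta-\beta^0)\le\bar r .
\]
Then Condition \ref{cond:level} holds on all of $\C$ at every $\bs\in\C$ with $\tau(\bs-\beta^0)\le m\bar r/(2\kappa)$, with $\theta=m/(2\kappa)$ and $G(u)=mu^2/9$.
\end{lemma}

\subsection{Conditions on the regularization term}

We use a version of the triangle property of \cite{vdG}.

\begin{condition}[Triangle property]\label{cond:tri}
There are functions $\Omega^+,\Omega^-\ge0$ and a number $b\ge0$ such that
\[
\Omega(\bs)-\Omega(\bs+u)\le\Omega^+(u)-\Omega^-(u)+b\qquad\text{for all }u\in\RR^p .
\]
We write $\underline\Omega=\Omega^++\Omega^-$.
\end{condition}

Let $u_S$ denote $u$ with its entries outside $S$ set to zero. A norm $\Omega$ is weakly decomposable for $S$ if $\Omega(u)\ge\Omega(u_S)+\Omega^{S^c}(u_{S^c})$ for some norm $\Omega^{S^c}$ and all $u$. With $|u|_{(1)}\ge\dots\ge|u|_{(p)}$ the ordered absolute entries of $u$, the SLOPE norm is
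\[
J(u)=\sum_{j=1}^pw_j|u|_{(j)},\qquad w_j=\sqrt{\log(ep/j)} .
\]

\begin{lemma}\label{lem:tri}
Condition \ref{cond:tri} holds in the following cases.
\begin{enumerate}[i)]
\item $\Omega$ is weakly decomposable for $S$. Here $\Omega^+(u)=\Omega(u_S)$, $\Omega^-(u)=\Omega^{S^c}(u_{S^c})$ and $b=2\Omega(\bs_{S^c})$.
\item $\Omega=J$ and $\|\bs\|_0=s$. Here $\Omega^+(u)=\sum_{j\le s}w_j|u|_{(j)}$, $\Omega^-=J-\Omega^+$ and $b=0$.
\end{enumerate}
\end{lemma}

\subsection{Effective sparsity}

\begin{definition}
For $L>0$, let $\Gamma(L)\ge0$ be the smallest constant such that $\Omega^+(u)\le\Gamma(L)\tau(u)$ whenever $\Omega^-(u)\le L\Omega^+(u)$. The effective sparsity is $\Gamma(L)^2$.
\end{definition}

In case i) of Lemma \ref{lem:tri}, this is the effective sparsity of \cite{EvdG}. Suppose that $\tau(u)^2\ge\Lambda\|u\|_2^2$. The Cauchy--Schwarz inequality and $s!\ge(s/e)^s$ then give
\begin{equation}\label{eq:eff}
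\Gamma(L)^2\le\frac{|S|}{\Lambda}\ \text{ for the $\ell_1$-norm},\qquad
\Gamma(L)^2\le\frac{1}{\Lambda}\sum_{j\le s}w_j^2\le\frac{2s\log(ep/s)}{\Lambda}\ \text{ for }J .
\end{equation}
We read $s\log(ep/s)$ as $0$ when $s=0$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose that Condition \ref{cond:level} holds at $\bs$ on $\mathcal A$ and that Condition \ref{cond:tri} holds. Let $\bt\in\mathcal A$ be a stationary point of \eqref{eq:problem}. Assume that, for some $0\le\lambda_\varepsilon<\lambda$, $0\le\gamma<1$ and $\lambda_*\ge0$,
\begin{equation}\label{eq:ep}
\big(\dot R(\bt)-\dot R_n(\bt)\big)^T(\bt-\bs)\le\lambda_\varepsilon\underline\Omega(\bt-\bs)+\gamma G(\tau(\bt-\bs))+\lambda_* .
\end{equation}
For $0\le\delta<1$ put $\underline\lambda=\lambda-\lambda_\varepsilon$, $\overline\lambda=\lambda+\lambda_\varepsilon+\delta\underline\lambda$ and $L=\overline\lambda/((1-\delta)\underline\lambda)$, and let $\Gamma(L)<\infty$. Then
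\begin{equation}\label{eq:main}
R(\bt)\le R(\bs)+\frac1\theta\left\{(1-\gamma)H\!\left(\frac{\overline\lambda\,\Gamma(L)}{1-\gamma}\right)+\lambda b+\lambda_*\right\}.
\end{equation}
If \eqref{eq:margin} holds at $\beta=\bt$, in particular if $R(\bt)\ge R(\bs)$, then $\delta\underline\lambda\,\underline\Omega(\bt-\bs)/\theta$ may be added to the left-hand side.
\end{theorem}

\begin{remark}
Under \eqref{eq:old}, take $\theta=1$ and use Lemma \ref{lem:tri} i). This gives Theorem 2.1 of \cite{EvdG} with the same constants. Without convexity, the remainder is multiplied by $1/\theta$, while the constant in front of $R(\bs)$ stays equal to one.
\end{remark}

Neither \eqref{eq:old} nor Condition \ref{cond:level} depends on the choice of affine coordinates. Each therefore yields a sharp inequality whichever coordinates are penalized. We show that this conclusion characterizes Condition \ref{cond:level}. For $o\in\C$ and an invertible matrix $T$, put
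\[
R_{o,T}(x)=R(o+Tx)\ \text{ on }\ \C_{o,T}=T^{-1}(\C-o),\qquad
\Gamma_{T,S}=\sup_{x\ne0}\frac{\|x_S\|_1}{\tau(Tx)} .
\]

\begin{theorem}\label{thm:nec}
Let $\C$ be open and convex, let $R$ be continuously differentiable with at most one minimizer in $\C$, and let $\tau$ be a norm. Let $q>1$ and $q'=q/(q-1)$. The following are equivalent.
\begin{enumerate}[a)]
\item There are $\theta,\mu>0$ such that Condition \ref{cond:level} holds on $\C$ at every $\bs\in\C$ with $G(u)=\mu u^q$.
\item There are $C_1,C_2>0$ such that, for all $o$, $T$ and $\lambda>0$, every stationary point $\tilde x$ of $R_{o,T}+\lambda\|\cdot\|_1$ on $\C_{o,T}$ satisfies
\[
R_{o,T}(\tilde x)\le R_{o,T}(x)+C_1(\lambda\Gamma_{T,S})^{q'}+C_2\lambda\|x_{S^c}\|_1
\]
for all $x\in\C_{o,T}$ and $S\subseteq\{1,\dots,p\}$.
\end{enumerate}
Given a), one may take $C_1=H(1)/\theta$ and $C_2=2/\theta$. Given b), one may take $\theta=1/(2C_2)$ and $\mu=\frac12(2qC_1)^{1-q}$.
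\end{theorem}

\begin{remark}
The dimension does not enter these constants. Statement b) involves no noise and only the $\ell_1$-penalty. By the two theorems, it nevertheless implies \eqref{eq:main} for every penalty with the triangle property and every $R_n$ that satisfies \eqref{eq:ep}.
\end{remark}

\section{Applications to specific estimation problems}\label{s:app}

The observations are i.i.d., and the features are copies of a row vector $X\in\RR^{1\times p}$. We write $\|Z\|_{\psi_2}=\inf\{c>0:\E\exp(Z^2/c^2)\le2\}$. The following assumption is in force throughout the section.

\begin{assumption}\label{as:design}
The matrix $\Sigma=\E X^TX$ has diagonal entries at most one and eigenvalues $\Lambda_1\ge\dots\ge\Lambda_p>0$. Moreover, $\|Xh\|_{\psi_2}\le C_X\|\Sigma^{1/2}h\|_2$ for all $h$.
\end{assumption}

\subsection{Sparse PCA}\label{ss:pca}

Let $\hat\Sigma=n^{-1}\sum_iX_i^TX_i$ and take
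\[
R_n(\beta)=\tfrac14\|\hat\Sigma-\beta\beta^T\|_F^2,\quad R(\beta)=\tfrac14\|\Sigma-\beta\beta^T\|_F^2,\quad
\Omega=\|\cdot\|_1,\quad\C=\{\|\beta\|_1\le Q\}.
\]
This is the estimator of \cite[Section 3.2]{EvdG} without the constraint that $\beta$ be close to $\beta^0$. We scale the data so that $\Lambda_1\le1$ and assume $\Lambda_1>\Lambda_2$. Let $\nu$ be a leading unit eigenvector of $\Sigma$.

\begin{lemma}\label{lem:pca}
Let $0<\varrho\le1$. Condition \ref{cond:level} holds at every $\bs\in\C$ with $\nu^T\bs\ge0$ on the set
\[
\mathcal A_\varrho=\big\{\beta\in\C:\ \|\beta\|_2^2\ge\Lambda_2+\varrho(\Lambda_1-\Lambda_2),\ \ \dot R(\beta)^T\beta\le0,\ \ \nu^T\beta\ge0\big\},
\]
with $\tau=\|\cdot\|_2$, $\theta=\varrho/2$ and $G(u)=\varrho^2(\Lambda_1-\Lambda_2)u^2/24$.
\end{lemma}

With high probability, every stationary point meets the second constraint in $\mathcal A_\varrho$. The third constraint is a choice of sign. Only the requirement on the norm remains.

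\begin{corollary}\label{cor:pca}
Let $t\ge1$, $n\ge t+\log(2p)$ and $\lambda_0=c_0C_X^2\sqrt{(t+\log(2p))/n}$, where $c_0$ is a sufficiently large universal constant. Let $Q\le1/\lambda_0$, $\lambda\ge18\lambda_0$ and $\bs\in\C$. With probability at least $1-2e^{-t}$, for all $\varrho\in(0,1]$, every stationary point with $\|\bt\|_2^2\ge\Lambda_2+\varrho(\Lambda_1-\Lambda_2)$ satisfies
\[
R(\bt)\le R(\bs)+\frac{27\lambda^2\|\bs\|_0}{\varrho^3(\Lambda_1-\Lambda_2)} .
\]
\end{corollary}

\begin{remark}
The ball in \cite{EvdG} has center $\sqrt{\Lambda_1}\nu$ and radius below $(\sqrt{\Lambda_1}-\sqrt{\Lambda_2})/3$. Each of its points meets our norm requirement with $\varrho=4/9$.

The threshold $\Lambda_2$ cannot be lowered. Take $\hat\Sigma=\Sigma=\operatorname{diag}(\Lambda_1,\dots,\Lambda_p)$ and $Q\ge1$, so that the target is $1$-sparse. For $x>0$ the point $xe_2$ is stationary if $x(\Lambda_2-x^2)=\lambda$. As $\lambda\to0$, the largest root tends to $\sqrt{\Lambda_2}$ and its excess risk tends to $(\Lambda_1^2-\Lambda_2^2)/4$.
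\end{remark}

\subsection{Robust regression}\label{ss:rob}

From now on $\tau(h)=\|\Sigma^{1/2}h\|_2$, $\Omega=J$ and $R_n(\beta)=n^{-1}\sum_i\ell(Y_i,X_i\beta)$. If the loss is not integrable, we subtract $\ell(Y,0)$ before taking expectations. The set $\C$ is compact and convex, with $\tau\le d$ on $\C$. The radius $d\ge1$ is arbitrary. For example, $\C$ may be any Euclidean ball centered at the origin.

\begin{assumption}\label{as:loss}
The first two derivatives of $v\mapsto\ell(y,v)$ are bounded in absolute value by $\kappa$, and the second is $\kappa$-Lipschitz.
\end{assumption}

The next lemma establishes \eqref{eq:ep} on all of $\RR^p$. It needs no $\ell_1$-constraint, no condition on $n$ and no assumption on $Y$.

\begin{lemma}\label{lem:ep}
Suppose that Assumption \ref{as:loss} holds. Fix $\bs$, $\eta>0$ and $t\ge1$. Let $A=c_0C_X\kappa(1+\kappa/\eta)$, where $c_0$ is a sufficiently large universal constant. With probability at least $1-e^{-t}$, for all $u\in\RR^p$,
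\[
\big(\dot R(\bs+u)-\dot R_n(\bs+u)\big)^Tu\le\frac{A}{\sqrt n}J(u)+\eta\,\tau(u)^2+\frac{A^2t}{\eta n} .
\]
\end{lemma}

In the rest of this subsection, $\ell(y,v)=\rho(y-v)$ with $\rho$ even, and Assumption \ref{as:loss} holds. For a positive definite matrix $M$, call a function $f\ge0$ \emph{$M$-strongly log-concave} if $f(z)\exp(z^TM^{-1}z/2)$ is log-concave.

\begin{assumption}\label{as:kernel}
$\rho=1-K$, where $K(0)=1$ and $K$ is $\sigma^2$-strongly log-concave.
\end{assumption}

Examples are Welsch's loss, with $K(v)=\exp(-v^2/(2\sigma^2))$, and Tukey's loss, with $K(v)=(1-v^2/(6\sigma^2))_+^3$. Their risks are bounded and nonconstant, so they are not convex. However, $1/(1-R)$ turns out to be convex, with a curvature bound that does not involve the dimension.

\begin{theorem}\label{thm:bus}
Suppose that Assumption \ref{as:kernel} holds and that $(X,Y)$ has an even, $M$-strongly log-concave density. Put $a_\beta=(-\beta^T,1)^T$. Then, for all $\beta,h\in\RR^p$,
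\begin{equation}\label{eq:bus}
h^T\ddot R(\beta)h+\frac{2(\dot R(\beta)^Th)^2}{1-R(\beta)}\ \ge\ \frac{\E\big[K(Y-X\beta)(Xh)^2\big]}{\sigma^2+a_\beta^TMa_\beta} .
\end{equation}
\end{theorem}

The left-hand side is $(1-R)^2$ times the second derivative of $1/(1-R)$ in the direction $h$. For Gaussian data with covariance $M$ and Welsch's loss, both sides can be computed and they are equal.

We consider three settings, each with a set $\mathcal O$ of admissible oracles.
\begin{enumerate}[(I)]
\item \emph{No linear model.} Assumption \ref{as:kernel} holds. There is a random variable $Y^\circ$ with $\E (Y^{\circ})^2\le d^2$ such that $(X,Y^\circ)$ has an even, $\alpha^{-1}\operatorname{Cov}(X,Y^\circ)$-strongly log-concave density for some $\alpha>0$, and
\[
\E\min\{1,(Y-Y^\circ)^2\}\le\epsilon_0^2 .
\]
In particular, $Y^\circ$ may be altered arbitrarily on any event of probability $\epsilon_0^2$. Here $\mathcal O=\C$.
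\item \emph{Gaussian design, no moments of the noise.} $X$ is centered Gaussian and $Y=X\beta^0+\varepsilon$, with $\beta^0\in\C$ and $\varepsilon$ symmetric and independent of $X$. The function $\psi(v)=\E\dot\rho(v+\varepsilon)$ is positive for $v>0$, and $\dot\psi(0)>0$. Here $\mathcal O=\C$.
\item \emph{General design.} The assumptions of (II) hold, except that $X$ need not be Gaussian or centered. Here $\mathcal O=\{\beta\in\C:\tau(\beta-\beta^0)\le r_0\}$.
\end{enumerate}
The condition on $\psi$ is the one used in \cite{MBM}.

\begin{lemma}\label{lem:rob}
In each setting there are positive constants $\theta$ and $\mu$, together with $\epsilon_0$ in (I) and $r_0$ in (III), such that Condition \ref{cond:level} holds on $\C$ at every $\bs\in\mathcal O$ with $G(u)=\mu u^2$. They depend only on $(\kappa,C_X,d,\sigma,\alpha)$ in (I), and only on $(\kappa,C_X,d,\psi)$ in (II) and (III).
\end{lemma}

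\begin{corollary}\label{cor:rob}
In each setting there are constants $A$ and $C$, depending only on the same quantities, with the following property. Let $\lambda\ge2A/\sqrt n$ and $t\ge1$. With probability at least $1-e^{-t}$, every stationary point of $R_n+\lambda J$ on $\C$ satisfies
\begin{equation}\label{eq:slope}
R(\bt)\le\min_{\beta\in\mathcal O}\left\{R(\beta)+\frac{C\lambda^2}{\Lambda_p}\,\|\beta\|_0\log\frac{ep}{\|\beta\|_0}\right\}+\frac{Ct}{n} .
\end{equation}
\end{corollary}

For $\lambda\asymp n^{-1/2}$ and an $s$-sparse oracle, the remainder is of order $s\log(ep/s)/n$, the minimax order of sparse linear regression (see \cite{BLT}). The remainders in \cite{EvdG} are of order $s\log(p)/n$ at best. The tuning parameter depends neither on $s$ nor on the confidence level.

The restriction on the oracle in setting (III) cannot be removed.

\begin{proposition}\label{prop:counter}
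Let $p>n$, $\rho(v)=1-e^{-v^2/2}$ and $\C=\{\|\beta\|_2\le3\}$. There is a model in setting (III) with $\Sigma=I$, a universal constant $C_X$, $\varepsilon=0$ and $R(\beta^0)=0$, such that:
\begin{enumerate}[i)]
\item some $1$-sparse $\bs\in\C$ has $R(\bs)<1/2$, whereas $R(0)>0.98$;
\item with probability at least $0.86$, the origin is a stationary point of $R_n+\lambda J$ for all $\lambda\ge n^{-1/2}$.
\end{enumerate}
\end{proposition}

\subsection{Binary linear classification}\label{ss:class}

Let $F(v)=1/(1+e^{-v})$. Suppose that $Y\in\{0,1\}$ and $\mathbb P(Y=1\mid X)=F(X\beta^0)$ with $\beta^0\in\C$. The loss $\ell(y,v)=(y-F(v))^2$ satisfies Assumption \ref{as:loss} with a universal $\kappa$.

\begin{corollary}\label{cor:class}
There are positive constants $r_0$, $A$ and $C$, depending only on $C_X$ and $d$, such that the conclusion of Corollary \ref{cor:rob} holds with $\mathcal O=\{\beta\in\C:\tau(\beta-\beta^0)\le r_0\}$.
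\end{corollary}

As in \cite{EvdG}, the oracle lies within a fixed distance of $\beta^0$. The stationary points, however, now range over all of $\C$, and $X\beta$ need not be bounded.

\section{Discussion}\label{s:disc}

Sharp oracle inequalities for stationary points depend on the shape of the level sets of the risk and do not require its convexity. This makes it possible to treat estimators whose definition does not involve the unknown target.

The results have three limitations. First, the converse concerns all affine coordinate systems together, and less may suffice in one fixed system. Second, the constants in Subsections \ref{ss:rob} and \ref{ss:class}, including the tolerated contamination, deteriorate as $d$ grows. Third, for classification we have not determined whether a Gaussian design allows arbitrary oracles, as it does for regression.

\appendix

\section{Proofs of the lemmas in Section \ref{s:main}}

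In all appendices we write
\[
D=\dot R(\beta)^T(\beta-\bs),\qquad\Delta=R(\beta)-R(\bs).
\]
When $\tau$ is a norm and $\beta\ne\bs$, we also put
\begin{equation}\label{eq:f}
a=\tau(\beta-\bs),\qquad f(t)=R\big(\bs+t(\beta-\bs)/a\big),\quad 0\le t\le a .
\end{equation}
Then $D=af'(a)$ and $\Delta=f(a)-f(0)$. Inequality \eqref{eq:margin} is trivial for $\beta=\bs$.

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $\Delta\ge0$ and $\zeta'=\zeta/d$. Since $f(0)\le f(a)$, the function $f$ has a minimizer $t_0<a$, and $f'(t_0)\ge0$. We claim that
\[
g(t):=f'(t)-\zeta'(t-t_0)\ge0\qquad\text{on }[t_0,a].
\]
Suppose that $g(t_2)<0$, and let $t_1$ be the largest point of $[t_0,t_2]$ at which $g\ge0$. Then $g(t_1)=0$, so $0\le f'(t_1)<\zeta$. By \eqref{eq:flat}, $g'\ge\zeta-\zeta'\ge0$ near $t_1$. This contradicts the choice of $t_1$ and proves the claim.

If $t_0>0$, then $f'(t_0)=0$, and the same argument to the left gives $f'(t)\le-\zeta'(t_0-t)$ on $[0,t_0]$. Hence
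\[
\zeta't_0^2/2\le f(0)-f(t_0)\le f(a)-f(t_0)\le\kappa(a-t_0)^2/2 .
\]
It follows that $a\le2\sqrt{\kappa/\zeta'}\,(a-t_0)$, and this is also true if $t_0=0$. The claim now gives $D\ge a\zeta'(a-t_0)\ge ca^2$. By Taylor's formula, $\Delta\le D+\kappa a^2/2\le(1+\kappa/(2c))D$. Averaging the two lower bounds on $D$ gives \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:near}]
Note that $m\le\kappa$. Let $\Delta\ge0$ and $r=\tau(\beta-\beta^0)$. If $r\le\bar r$, both points lie in the ball on which $\ddot R\succeq m\Sigma$. Then $D\ge\Delta+ma^2/2$, which implies \eqref{eq:margin}.

Let $r>\bar r$. Since $|\dot R(\beta)^Th|\le\kappa r\tau(h)$ for all $h$,
\[
D\ge mr^2-\kappa r\,\tau(\bs-\beta^0)\ge mr^2/2 .
\]
Convexity on the ball gives $R(\bs)\ge R(\beta^0)$, so $\Delta\le\kappa r^2/2$. Moreover, $a\le3r/2$. Thus $\theta\Delta+ma^2/9\le mr^2/4+mr^2/4\le D$.
\end{proof}

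\begin{proof}[Proof of Lemma \ref{lem:tri}]
i) We have $\Omega(\bs)\le\Omega(\bs_S)+\Omega(\bs_{S^c})$ and
\[
\Omega(\bs+u)\ge\Omega(\bs_S)-\Omega(u_S)+\Omega^{S^c}(u_{S^c})-\Omega^{S^c}(\bs_{S^c}).
\]
Subtract, and use $\Omega^{S^c}(\bs_{S^c})\le\Omega(\bs_{S^c})$.

ii) Let $S$ be the support of $\bs$. The norm $J$ is the maximum over all assignments of the weights to the coordinates. Assigning the first $s$ weights to $S$ gives
\[
J(\bs+u)\ge J(\bs+u_S)+\sum_{l=1}^{p-s}w_{s+l}|u_{S^c}|_{(l)}\ge J(\bs)-\Omega^+(u)+\Omega^-(u).
\]
The last step uses $J(u_S)\le\Omega^+(u)$ and $|u_{S^c}|_{(l)}\ge|u|_{(s+l)}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:nec}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The remainder in \eqref{eq:main} is nonnegative. It therefore suffices to treat the case in which \eqref{eq:margin} holds at $\beta=\bt$. Put $u=\bt-\bs$. By \eqref{eq:twopoint}, \eqref{eq:ep} and Condition \ref{cond:tri},
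\[
D+\delta\underline\lambda\,\underline\Omega(u)\le\big[\overline\lambda\Omega^+(u)-(1-\delta)\underline\lambda\Omega^-(u)\big]+\gamma G(\tau(u))+\lambda b+\lambda_* .
\]
If $\Omega^-(u)>L\Omega^+(u)$, the bracket is negative. Otherwise $\Omega^+(u)\le\Gamma(L)\tau(u)$. In both cases the bracket is at most $\overline\lambda\Gamma(L)\tau(u)$. Inserting \eqref{eq:margin} gives
\[
\theta\Delta+\delta\underline\lambda\,\underline\Omega(u)\le\overline\lambda\Gamma(L)\tau(u)-(1-\gamma)G(\tau(u))+\lambda b+\lambda_* .
\]
The first two terms on the right add up to at most $(1-\gamma)H(\overline\lambda\Gamma(L)/(1-\gamma))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Assume a). Then $R_{o,T}$ satisfies Condition \ref{cond:level} with the norm $\tau(T\cdot)$. Apply Theorem \ref{thm:main} with $\lambda_\varepsilon=\gamma=\lambda_*=\delta=0$ and Lemma \ref{lem:tri} i). Since $\Gamma(L)\le\Gamma_{T,S}$ and $H(v)=H(1)v^{q'}$, this gives b).

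Now assume b).

\emph{Step 1: an inequality along lines.} For distinct $y,y'\in\C$, put $h=(y'-y)/\tau(y'-y)$. We claim that
\begin{equation}\label{eq:line}
R(y)-R(y')\le\min\big\{C_1|\dot R(y)^Th|^{q'},\ C_2|\dot R(y)^T(y'-y)|\big\}.
\end{equation}
Take $\lambda>|\dot R(y)^Th|$ and a linear functional $\varphi$ with $\varphi(h)=1$ and $|\varphi|\le\tau$. Let $T$ have first column $h$. Let its other columns form a basis of $\ker\varphi$, scaled so that $\|T^T\dot R(y)\|_\infty\le\lambda$. Then $\tilde x=0$ is stationary for $R_{y,T}+\lambda\|\cdot\|_1$. Also $|x_1|=|\varphi(Tx)|\le\tau(Tx)$, so $\Gamma_{T,\{1\}}=1$. Apply b) to $x=\tau(y'-y)e_1$, once with $S=\{1\}$ and once with $S=\emptyset$. Letting $\lambda\downarrow|\dot R(y)^Th|$ proves \eqref{eq:line}.

\emph{Step 2: $R$ is not constant on any segment.} Suppose that $R$ is constant on $[y,y']$ with $y\neq y'$. Then $y'$ is not a minimizer of $R$, so $\dot R(y')\ne0$ by \eqref{eq:line}. For small $\epsilon>0$, the point $y_\epsilon=y'-\epsilon\dot R(y')$ lies in $\C$, and
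\[
R(y)-R(y_\epsilon)=\epsilon\|\dot R(y')\|_2^2+o(\epsilon).
\]
Since $\dot R(y)^T(y'-y)=0$, inequality \eqref{eq:line} bounds the same difference by $O(\epsilon^{q'})$. This is a contradiction, because $q'>1$.

\emph{Step 3: growth.} Let $\beta\ne\bs$ with $\Delta\ge0$, and use the notation \eqref{eq:f}. By \eqref{eq:line},
\begin{equation}\label{eq:pl}
f(t)-\min f\le C_1|f'(t)|^{q'},\qquad0\le t\le a .
\end{equation}
Thus every critical point of $f$ is a minimizer. If $f$ had two minimizers, Step 2 would give a local maximum of larger value between them, which is impossible. So the minimizer $t_0$ is unique, $t_0<a$, and $f'>0$ on $(t_0,a]$.

Put $\phi=(f-\min f)^{1/q}$. By \eqref{eq:pl}, $|\phi'|\ge1/(qC_1^{1/q'})$ away from $t_0$. Using $\phi(0)\le\phi(a)$ and then \eqref{eq:pl} at $t=a$, we get
\[
a\le qC_1^{1/q'}\big(\phi(0)+\phi(a)\big)\le2qC_1^{1/q'}\phi(a)\le2qC_1f'(a)^{1/(q-1)} .
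\]
Hence $D=af'(a)\ge(2qC_1)^{1-q}a^q$. As $D>0$, the second bound in \eqref{eq:line} gives $D\ge\Delta/C_2$. Averaging the two inequalities proves a).
\end{proof}

\section{Properties of sub-Gaussian and log-concave distributions}

Here and below, $c$ denotes a universal constant whose value may change. We use the following known results.

\begin{enumerate}[(F1)]
\item \emph{Majorizing measures} \cite[Theorem 4.1]{LMPV}. Let $\xi$ be a random row vector with $\|\xi u\|_{\psi_2}\le B\|\Sigma^{1/2}u\|_2$ for all $u$. Let $\mathcal U\ni0$ be bounded and $Z\sim N(0,\Sigma)$. Integrating the tail bound in that theorem gives, for $q\ge1$,
\[
\Big\|\sup_{u\in\mathcal U}|\xi u|\Big\|_{L_q}\le cB\Big(\E\sup_{u\in\mathcal U}Z^Tu+\sqrt q\,\sup_{u\in\mathcal U}\|\Sigma^{1/2}u\|_2\Big).
\]
\item \emph{Matrix deviation} \cite[Theorem 1.4]{LMPV}, applied to the image of the unit $\ell_1$-ball under $\Sigma^{1/2}$. Under Assumption \ref{as:design}, with probability at least $1-e^{-t}$, for all $x$,
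\[
\big|(x^T\hat\Sigma x)^{1/2}-(x^T\Sigma x)^{1/2}\big|\le cC_X^2\sqrt{(t+\log(2p))/n}\ \|x\|_1 .
\]
\item \emph{Linear images.} Let $f$ be integrable and $M$-strongly log-concave, and let $P$ be a surjective linear map. The function obtained by integrating $f$ over the fibers of $P$ is $PMP^T$-strongly log-concave. Indeed, after linear changes of variables, $M=I$ and $P$ is a coordinate projection. The Gaussian factor then splits, and marginals of log-concave functions are log-concave \cite{Pre}.
\item \emph{Ball's theorem} \cite{Ball}. If $g$ is even and log-concave on $\RR^k$ with $0<\int g<\infty$, then $x\mapsto(\int_0^\infty g(rx)\,dr)^{-1}$ is a norm.
\item A log-concave density on $\RR$ with mean zero and variance one is bounded by one \cite[Lemma 5.5]{LV}.
\end{enumerate}

Since $e^x\ge1+x^2/2$ for $x\ge0$, Assumption \ref{as:design} implies
\begin{equation}\label{eq:four}
\E(Xh)^4\le2C_X^4\|\Sigma^{1/2}h\|_2^4 .
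\end{equation}
For $z\in\RR^p$ put $z^\#=\max_j|z|_{(j)}/w_j$, so that $|z^Tu|\le z^\#J(u)$ for all $u$. The next bound uses an argument from \cite{BLT}.

\begin{lemma}\label{lem:sharp}
If $\E\exp(Z_j^2/4)\le\sqrt2$ for all $j$, then $\E Z^\#\le3$. This applies if each $Z_j$ is a centered Gaussian variable or a Rademacher sum, with variance at most one.
\end{lemma}

\begin{proof}
Let $V=p^{-1}\sum_j\exp(Z_j^2/4)\ge1$. From $j\exp(|Z|_{(j)}^2/4)\le pV$ we get $|Z|_{(j)}^2\le4w_j^2(1+\log V)$. By Jensen's inequality, $\E(Z^\#)^2\le4(1+\log\sqrt2)<9$. A standard Gaussian variable attains the value $\sqrt2$, and its even moments dominate those of the variables listed.
\end{proof}

\section{Proofs of the results in Section \ref{s:app}}

\subsection{Proofs for Subsection \ref{ss:pca}}

\begin{proof}[Proof of Lemma \ref{lem:pca}]
Let $\beta\in\mathcal A_\varrho$ with $\beta\ne\bs$ and $\Delta\ge0$. Put $v=\|\beta\|_2^2$, $N=vI-\Sigma$ and $\xi=\varrho(\Lambda_1-\Lambda_2)$. Then $\dot R(\beta)=N\beta$, $\omega:=-\beta^TN\beta\ge0$, and $v\ge\varrho\Lambda_1\ge\xi$. From
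\[
v^2\le\beta^T\Sigma\beta\le\Lambda_2v+(\Lambda_1-\Lambda_2)(\nu^T\beta)^2
\]
we obtain $(\nu^T\beta)^2\ge\varrho v\ge\varrho^2\Lambda_1$. Moreover, $R(\bs)\le R(\beta)\le R(0)-v^2/4$, which forces $\|\bs\|_2^2\le2\Lambda_1$. We may therefore write
\[
\bs=k\beta+z,\qquad \nu^Tz=0,\qquad0\le k=\frac{\nu^T\bs}{\nu^T\beta}\le\frac2\varrho .
\]
Up to an additive constant, $R(x)=\frac14(\|x\|_2^2-v)^2+\frac12x^TNx$. Also $\beta^TN\bs=-\omega-D$. Hence
\begin{align*}
\Delta&=-\tfrac12\omega-\tfrac12(\bs)^TN\bs-\tfrac14(\|\bs\|_2^2-v)^2,\\
z^TNz&=(\bs)^TN\bs+2k(D+\omega)-k^2\omega .
\end{align*}
Eliminating $(\bs)^TN\bs$ gives the identity
\begin{equation}\label{eq:identity}
kD=\Delta+\tfrac12(k-1)^2\omega+\tfrac12z^TNz+\tfrac14(\|\bs\|_2^2-v)^2 .
\end{equation}
Let $r=\big|\|\bs\|_2-\|\beta\|_2\big|$. Then $z^TNz\ge\xi\|z\|_2^2$ and $(\|\bs\|_2^2-v)^2\ge\xi r^2$. Since $k\ge0$, we have $|k-1|\,\|\beta\|_2\le r+\|z\|_2$. Therefore
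\[
\|\beta-\bs\|_2^2\le(r+2\|z\|_2)^2\le3(r^2+2\|z\|_2^2).
\]
Now \eqref{eq:identity} gives $kD\ge\Delta+\xi\|\beta-\bs\|_2^2/12>0$. The bound $k\le2/\varrho$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pca}]
Let $W=\hat\Sigma-\Sigma$, so that $\dot R(\beta)-\dot R_n(\beta)=W\beta$. Each entry of $W\bs$ is an average of centered i.i.d.\ variables with sub-exponential norm at most $cC_X^2\|\bs\|_2$. By Bernstein's inequality, a union bound and (F2), with probability at least $1-2e^{-t}$ we have, for all $x$,
\begin{gather*}
\|W\bs\|_\infty\le\lambda_0\|\bs\|_2,\qquad(x^T\hat\Sigma x)^{1/2}\le\|x\|_2+\lambda_0\|x\|_1,\\
|x^TWx|\le\lambda_0\|x\|_1\big(2\|x\|_2+\lambda_0\|x\|_1\big).
\end{gather*}
We work on this event. The event, the objective and the risk are invariant under changes of sign, so we may assume $\nu^T\bt\ge0$ and $\nu^T\bs\ge0$.

Inequality \eqref{eq:twopoint} with $\beta=0$ reads $\|\bt\|_2^4+\lambda\|\bt\|_1\le\bt^T\hat\Sigma\bt$. As $\lambda_0Q\le1$, it gives $\|\bt\|_2^2\le\|\bt\|_2+1$, and so $\|\bt\|_2\le2$. Using it again,
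\[
\dot R(\bt)^T\bt\le\bt^TW\bt-\lambda\|\bt\|_1\le(5\lambda_0-\lambda)\|\bt\|_1\le0 .
\]
Thus $\bt\in\mathcal A_\varrho$, $\|\bt\|_2\le1$ and $R(\bt)\le R(0)$.

If $\|\bs\|_2^2>2$, then $R(\bs)>R(0)$ and there is nothing to prove. Otherwise $u=\bt-\bs$ satisfies $\|u\|_2\le1+\sqrt2$ and $\lambda_0\|u\|_1\le2$. Hence
\[
\bt^TWu=(\bs)^TWu+u^TWu\le(4+3\sqrt2)\lambda_0\|u\|_1\le9\lambda_0\|u\|_1 .
\]
Apply Theorem \ref{thm:main} with $\lambda_\varepsilon=9\lambda_0$, $\gamma=\lambda_*=\delta=0$ and $S$ the support of $\bs$. By Lemma \ref{lem:pca}, $\theta=\varrho/2$ and $H(x)=6x^2/(\varrho^2(\Lambda_1-\Lambda_2))$. Finally, $\overline\lambda\le3\lambda/2$ and $\Gamma(L)^2\le\|\bs\|_0$.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:rob}}

\begin{proof}[Proof of Lemma \ref{lem:ep}]
Write $P$ for the expectation and $P_n$ for the sample average. Put $h(v)=\dot\ell(Y,X\bs+v)\,v$, suppressing the dependence on $(X,Y)$. We have to bound $(P-P_n)h(Xu)$.

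\emph{Step 1: a Lipschitz minorant.} Let $v_0=4\kappa/\eta$ and $\kappa'=\kappa(1+v_0)$. Whenever $|v'|\le v_0$, we have $|h(v)-h(v')|\le\kappa'|v-v'|$ for all $v$. Let $[v]$ be the projection of $v$ onto $[-v_0,v_0]$, and define
\[
g(v)=\max\big\{h([v])-\kappa'|v-[v]|,\ -\kappa|v|\big\}.
\]
Then $g$ is $\kappa'$-Lipschitz, $g\le h$, and $g=h$ on $[-v_0,v_0]$. In particular, $g(0)=0$. For $|v|>v_0$ we have $h(v)-g(v)\le2\kappa|v|\le\eta v^2/2$. Consequently,
\begin{equation}\label{eq:minor}
(P-P_n)h(Xu)\le(P-P_n)g(Xu)+\eta\,\tau(u)^2/2 .
\end{equation}

\emph{Step 2: moments.} For $m>0$ define
\[
\Psi(u)=\frac{A}{\sqrt n}J(u)+\frac\eta2\tau(u)^2,\qquad V_m=\sup_{\Psi(u)\le m}|(P-P_n)g(Xu)| .
\]
Let $\xi=n^{-1/2}\sum_i\epsilon_iX_i$, where the $\epsilon_i$ are independent random signs. Then $\|\xi u\|_{\psi_2}\le cC_X\tau(u)$. Symmetrization and the contraction inequality \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor two. Together with (F1) and Lemma \ref{lem:sharp}, they give, for $q\ge1$,
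\[
\|V_m\|_{L_q}\le\frac{4\kappa'}{\sqrt n}\Big\|\sup_{\Psi(u)\le m}|\xi u|\Big\|_{L_q}\le c\kappa'C_X\left(\frac mA+\sqrt{\frac{qm}{\eta n}}\right).
\]

\emph{Step 3: peeling.} Put $m_k=2^kA^2t/(\eta n)$ and $q_k=2^kt$. Then $\sqrt{q_km_k/(\eta n)}=m_k/A$. For $c_0$ large enough, $\|V_{m_k}\|_{L_{q_k}}\le m_k/(2e)$. By Markov's inequality, $V_{m_k}\le m_k/2$ for all $k\ge1$, outside an event of probability at most $\sum_{k\ge1}e^{-2^kt}\le e^{-t}$.

Given $u$, choose the smallest $k\ge1$ with $\Psi(u)\le m_k$. Then
\[
|(P-P_n)g(Xu)|\le m_{k-1}\le\Psi(u)+m_0 .
\]
Inserting this in \eqref{eq:minor} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bus}]
Let $h\ne0$, $U=Y-X\beta$ and $V=Xh$. By (F3), $(U,V)$ has an even, $M'$-strongly log-concave density $f$, where $M'_{11}=a_\beta^TMa_\beta$. The function $K(w)f(x,y)$ on $\RR^3$ is $\operatorname{diag}(\sigma^2,M')$-strongly log-concave. Apply (F3) to the map $(w,x,y)\mapsto(w+x,y)$. It shows that
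\[
g(z,y)=\int K(z-x)f(x,y)\,dx
\]
is even and $N$-strongly log-concave, with $N_{11}=\sigma^2+a_\beta^TMa_\beta$.

Fix $v>N_{11}$. By the Cauchy--Schwarz inequality, $N^{-1}-e_1e_1^T/v$ is positive definite. Hence
\[
g_v(z,y)=e^{z^2/(2v)}g(z,y)
\]
is still even and strongly log-concave. An even log-concave function is largest at the origin, so $f$ and $g_v$ are bounded by multiples of Gaussian densities. In particular, (F4) applies to $g_v$. Define
\[
\phi(t)=2\int_0^\infty g_v(ty,y)\,dy=\int_{\RR}g_v(ty,y)\,dy=\E\big[K(U-tV)\,e^{t^2V^2/(2v)}\big].
\]
By (F4), $2/\phi(t)$ is a norm of the vector $(t,1)$, and so it is convex in $t$.

The variable $V$ is sub-Gaussian, and $K$, $\dot K$ and $\ddot K$ are bounded. We may therefore differentiate twice under the expectation near $t=0$. Since $\E K(U-tV)=1-R(\beta+th)$,
\[
\phi(0)=1-R(\beta)>0,\qquad\phi'(0)=-\dot R(\beta)^Th,\qquad\phi''(0)=-h^T\ddot R(\beta)h+\frac{\E[K(U)V^2]}{v} .
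\]
Convexity of $1/\phi$ gives $\phi''(0)\le2\phi'(0)^2/\phi(0)$. Letting $v\downarrow N_{11}$ proves \eqref{eq:bus}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rob}]
Assumption \ref{as:loss} and \eqref{eq:four} imply that $-\kappa\Sigma\preceq\ddot R\preceq\kappa\Sigma$ and
\begin{equation}\label{eq:hess}
|h^T(\ddot R(\beta)-\ddot R(\beta'))h|\le2\kappa C_X^2\,\tau(\beta-\beta')\,\tau(h)^2 .
\end{equation}

\emph{Setting (I).} Let $R^\circ$ be the risk for $(X,Y^\circ)$. Fix $\beta\in\C$ and $h$ with $\tau(h)=1$. Put $U=Y^\circ-X\beta$ and $V=Xh$. Since $\E U^2\le4d^2$, we have $\mathbb P(|U|\le4d)\ge3/4$. The density of $U$ is even and nonincreasing on $[0,\infty)$, so
\[
\mathbb P\big(|U|\le1/(2\kappa)\big)\ge\pi_0:=\tfrac34\min\{1,1/(8\kappa d)\}.
\]
On this event $K(U)\ge1/2$. By (F5), $\mathbb P(|V|\le\pi_0/4)\le\pi_0/2$. It follows that
\[
1-R^\circ(\beta)\ge\pi_0/2,\qquad\E[K(U)V^2]\ge\pi_0^3/64 .
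\]
Here $a_\beta^TMa_\beta=\E U^2/\alpha$, so Theorem \ref{thm:bus} gives
\[
h^T\ddot R^\circ(\beta)h+\frac4{\pi_0}(\dot R^\circ(\beta)^Th)^2\ge c_1:=\frac{\pi_0^3}{64(\sigma^2+4d^2/\alpha)} .
\]
Thus $\max\{|\dot R^\circ(\beta)^Th|,h^T\ddot R^\circ(\beta)h\}\ge2\zeta$, where $2\zeta=\min\{\kappa,c_1/2,\sqrt{c_1\pi_0/8}\}$.

Replacing $Y^\circ$ by $Y$ changes $\dot\rho$ and $\ddot\rho$ by at most $2\kappa\min\{1,|Y-Y^\circ|\}$. By the Cauchy--Schwarz inequality and \eqref{eq:four}, each of the two directional derivatives then changes by at most $3\kappa C_X^2\epsilon_0$. With $\epsilon_0=\zeta/(3\kappa C_X^2)$, the risk $R$ satisfies \eqref{eq:flat}. Lemma \ref{lem:flat} applies, with diameter $2d$.

\emph{Setting (III).} Write $u=\beta-\beta^0$. Then $\dot R(\beta)=\E[\psi(Xu)X^T]$, and $\psi$ is odd. Put $v_1=4C_X^2d$ and $2m=\inf_{0<v\le v_1}\psi(v)/v>0$. For $\tau(u)\le2d$, inequality \eqref{eq:four} gives
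\begin{equation}\label{eq:one}
\dot R(\beta)^Tu\ge2m\big(\tau(u)^2-\E(Xu)^4/v_1^2\big)\ge m\,\tau(u)^2 .
\end{equation}
Furthermore, $\dot R(\beta^0)=0$ and $\ddot R(\beta^0)=\dot\psi(0)\Sigma\succeq2m\Sigma$. By \eqref{eq:hess}, Lemma \ref{lem:near} applies with $\bar r=m/(2\kappa C_X^2)$. We take $r_0=m\bar r/(2\kappa)$.

\emph{Setting (II).} Gaussian integration by parts gives $\dot R(\beta)=\chi(\tau(u)^2)\Sigma u$, where $\chi(\tau(u)^2)=\E\dot\psi(Xu)\le\kappa$. By \eqref{eq:one}, $\chi\ge m$ on $[0,4d^2]$. So $R$ is a function of $\tau(u)^2$ whose derivative on that interval lies in $[m/2,\kappa/2]$. Let $u^\star=\bs-\beta^0$ and $\Delta\ge0$. Then $\tau(u)^2-\tau(u^\star)^2\ge2\Delta/\kappa$, and
\[
D=\frac{\chi(\tau(u)^2)}2\big(\tau(u)^2-\tau(u^\star)^2+\tau(u-u^\star)^2\big)\ge\frac m\kappa\Delta+\frac m2\tau(\beta-\bs)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rob}]
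Let $\theta$ and $\mu$ be as in Lemma \ref{lem:rob}. Fix $\bs\in\mathcal O$ and put $s=\|\bs\|_0$. Lemma \ref{lem:ep} with $\eta=\mu/2$ gives \eqref{eq:ep} for all stationary points at once, with $\underline\Omega=J$, $\lambda_\varepsilon=A/\sqrt n$, $\gamma=1/2$ and $\lambda_*=2A^2t/(\mu n)$. Apply Theorem \ref{thm:main} with $\delta=0$, Lemma \ref{lem:tri} ii) and \eqref{eq:eff}. Since $H(v)=v^2/(4\mu)$ and $\overline\lambda\le3\lambda/2$,
\[
R(\bt)\le R(\bs)+\frac1{\theta\mu}\left(\frac{9\lambda^2s\log(ep/s)}{4\Lambda_p}+\frac{2A^2t}n\right).
\]
Put $C=\max\{9/4,2A^2\}/(\theta\mu)$, and choose for $\bs$ a nonrandom minimizer in \eqref{eq:slope}. One exists by compactness and lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $v=(0,1,\dots,1)^T/\sqrt{p-1}$, and let $O$ be an orthogonal matrix whose first two columns are $e_1$ and $v$. Put $X^T=O\xi$, where $\xi$ is uniform on $\{-1,1\}^p$. Then $\Sigma=I$, $C_X$ is universal, $Xe_1=\xi_1$ and $Xv=\xi_2$. Take $\beta^0=3v$, $Y=X\beta^0$ and $\bs=3e_1$. The function $\psi=\dot\rho$ satisfies the conditions of (III). We have $R(0)=1-e^{-9/2}$ and $R(\bs)=\rho(6)/2$, which proves i).

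Let $O_k$ be the $k$th column of $O$. Then
\[
-\dot R_n(0)=\frac{\dot\rho(3)}n\sum_{i=1}^n\xi_{i2}X_i^T=\dot\rho(3)\Big(v+\frac{Z}{\sqrt n}\Big),\qquad
Z=\frac1{\sqrt n}\sum_{i=1}^n\sum_{k\ne2}\xi_{i2}\xi_{ik}O_k .
\]
Each $Z_j$ is a Rademacher sum with variance at most one, and $v^\#\le n^{-1/2}$. Hence
\[
|\dot R_n(0)^Tu|\le\dot\rho(3)(1+Z^\#)J(u)/\sqrt n\qquad\text{for all }u .
\]
By Lemma \ref{lem:sharp}, $\dot\rho(3)(1+Z^\#)$ has mean at most $12e^{-9/2}<0.14$. It is therefore at most one with probability at least $0.86$. On that event, $-\dot R_n(0)\in\lambda\,\partial J(0)$ for all $\lambda\ge n^{-1/2}$.
\end{proof}

\subsection{Proof for Subsection \ref{ss:class}}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Let $\beta\in\C$, $u=\beta-\beta^0$, $v_1=4C_X^2d$ and $E=\{|X\beta|\le v_1,\ |X\beta^0|\le v_1\}$. Then $\mathbb P(E^c)\le2d^2/v_1^2$. By \eqref{eq:four} and the Cauchy--Schwarz inequality, $\E[(Xh)^21_E]\ge\tau(h)^2/2$ for every $h$. Put $2m=\dot F(v_1)^2$. Since $\dot F$ is positive, even and decreasing on $[0,\infty)$,
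\begin{align*}
\dot R(\beta)^Tu&=2\,\E\big[\dot F(X\beta)\big(F(X\beta)-F(X\beta^0)\big)Xu\big]\ge2m\,\tau(u)^2,\\
\ddot R(\beta^0)&=2\,\E\big[\dot F(X\beta^0)^2X^TX\big]\succeq2m\Sigma .
\end{align*}
Also $\dot R(\beta^0)=0$. Inequality \eqref{eq:hess} uses only Assumptions \ref{as:design} and \ref{as:loss}, so Lemma \ref{lem:near} applies as in setting (III). The proof of Corollary \ref{cor:rob} then goes through unchanged.
\end{proof}

\end{document}
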